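# Universality of Voting and the Multiplicative Weight Update Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaBoost adds up its base hypotheses and updates its weights multiplicatively. Alabdulmohsin derived this form from three axioms, in a setting wide enough for regression, ranking and clustering. The axioms do not say when such a procedure succeeds, or whether a procedure that violates them could do better. We answer both questions. A task may have arbitrary nonnegative losses, which depend jointly on the predictions at several points, and arbitrary closed targets in a compact output space. We prove that a single multiplicative update rule, followed by an unweighted vote, attains the best training-error exponent that any re-weighting scheme with any aggregation rule can guarantee. We give a formula for this exponent. For bounded losses, we also give an optimal transport formula for the threshold below which a base learner can be boosted. In vector regression, for example, $T$ rounds turn a mean squared error of $\sigma^2$ into a $T$-th moment of at most $\sigma^T$, and the resulting exponent is optimal. Finally, we prove that it is undecidable whether the threshold of a finite task is positive.

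**Keywords:** Ensemble Methods · Boosting · Weak Learnability · Error Exponents · Undecidability.

## 1 Introduction

An *axiomatic* characterization singles out an object by how it behaves. An *operational* characterization singles it out by what it achieves. The two are most convincing together. In information theory, entropy is determined by a short list of axioms, and it is also the optimal rate of compression [24]. The second fact shows that nothing was lost in accepting the axioms.

For boosting, the axiomatic half was supplied by Alabdulmohsin [2]. He showed that three axioms, called additivity, objectivity and utility, force a re-weighting and combining procedure to use exponential losses and multiplicative updates, as AdaBoost does [9]. His theorem applies in the general setting of learning. It asks nothing of the base learner, and he points out the difficulty of even defining weak learnability so broadly. The operational half is therefore missing. How good must a base learner be before it can be boosted? How fast can the error then fall? Does the form dictated by the axioms reach these limits?

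Answers are known for particular tasks. In binary classification, Freund [8] proved that boost-by-majority is optimal, and AdaBoost has the same exponent. Drifting games [22] and the multiclass theory of Mukherjee and Schapire [20] find optimal weights once an additive aggregation rule has been prescribed. Bressan et al. allow arbitrary aggregation. They determine thresholds for cost-sensitive classification [4] and, most recently, for all false-positive and false-negative guarantees in the binary case [5]. In regression, medians and geometric medians give sufficient conditions [13, 21].

Less is known when a loss involves several points, as it does in ranking and clustering. Makhija and Saket [18] showed that boosting can then fail altogether: in learning from label proportions, no positive error level is small enough. Voting also looks like a poor choice for such tasks. If a base learner alternates between a perfect two-way clustering and the same clustering with the names exchanged, then every vote is tied, although each voter is perfect.

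In this paper, we prove that voting and multiplicative weights are nevertheless optimal in the worst case, for every task of the following kind.

**Definition 1 (Task).** *A task consists of a set $Y$ of base labels, a compact metric space $B$ of outputs, an integer $d\ge1$, and a set of example types. Each type $a$ has an arity $r=r_a$, a nonempty closed target $R_a\subseteq B^r$, and losses $l_{a,1},\dots,l_{a,d}:Y^r\to[0,\infty)$. We assume that each type has a perfect answer, that is, a point of $Y^r$ at which all $d$ losses vanish.*

We obtain three main results.

1. **The rate (Theorem 1).** We determine the optimal error exponent of every task, over all re-weighting schemes and all aggregation rules. It is attained by a vote trained with multiplicative updates. The update rule needs to know neither the targets nor the quality of the base learner.
2. **The threshold (Theorem 2).** Every task with bounded losses has a threshold $\eta^*$, given by a transport formula. Below it, the error falls exponentially. Above it, there is a realizable sample that no number of rounds can fit.
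3. **Undecidability (Theorem 3).** No algorithm decides whether $\eta^*>0$, even with three base labels, finitely many outputs, and losses on single points and pairs.

Thus weak learnability has an exact definition in this setting, but no effective test. To our knowledge, Theorem 1 is the first determination of the optimal rate of boosting for general losses.

Several of our tools come from other fields. The update rule runs a discretized universal portfolio [7] on each example. Its analysis uses a duality known from bandit problems and e-values [12, 16]. The lower bound combines Freund's noisy base learner with the blowing-up method [1], as it is used in zero-rate distributed hypothesis testing [23]. Our decoders resemble the rounding maps for the basic linear program in constraint satisfaction [14]. The reduction in Theorem 3 adapts an idea from distributed computing [10, 11]. Other undecidability results concern the learnability of infinite classes [6] and relaxations of promise constraint satisfaction problems [15].

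## 2 The Boosting Framework

### 2.1 Informal Description

An example is a tuple of points together with a type. The losses of the type measure the base learner, and its target says which final predictions count as correct. In classification and regression, the tuple is one point and the type is its true label. In ranking, the tuple is a pair whose second member should receive the higher grade. In clustering, it is a pair that must, or must not, share a cluster.

Usually $d=1$. Larger $d$ lets the booster choose costs as well as weights. For instance, the minimal multiclass condition of [20] uses the losses $1+\mathbb 1[y=k]-\mathbb 1[y=a]$, one for each wrong label $k$, and requires a weighted loss of at most $1-\gamma$.

The final prediction at a point may be any function of the base predictions at that point, as in [4]. Some restriction of this kind is needed, since otherwise the booster could memorize the sample.

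### 2.2 Formal Definitions

We write $[m]=\{1,\dots,m\}$, and $\Delta(Z)$ for the set of *finitely supported* probability distributions on a set $Z$. Relative entropy is denoted by $\mathrm{KL}$, and its binary version by $\mathrm{kl}$. Functions act on tuples coordinatewise.

A *sample* is a sequence $(x_i,a_i)_{i\in[m]}$, where $x_i\in X^{r_{a_i}}$ for some set $X$. The *error* of $f:X\to B$ is the fraction of indices $i$ with $f(x_i)\notin R_{a_i}$. The sample is *realizable* if some $f$ has error zero.

**Definition 2 (Base Learner).** *Let $\eta>0$. An $\eta$-learner for a sample is a possibly randomized map that takes a distribution $w$ on $[m]\times[d]$ and always returns some $h:X\to Y$ with*
$$\sum_{i,k}w(i,k)\,l_{a_i,k}(h(x_i))\le\eta .$$

**Definition 3 (Boosting Procedure).** *A $T$-round procedure sees the sample and makes $T$ adaptive calls to the base learner, obtaining $h_1,\dots,h_T$. It then chooses any $G:Y^T\to B$ and outputs $x\mapsto G(h_1(x),\dots,h_T(x))$. It may be randomized.*

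Let $\varepsilon^*(T,\eta)$ be the infimum, over all $T$-round procedures, of the worst expected error over all realizable samples and all $\eta$-learners. These procedures need not satisfy any axiom, and their computation is unrestricted.

## 3 Operational Characterization

### 3.1 The Threshold and the Exponent

**Definition 4 (Vote).** *A decoder is a map $g:\Delta(Y)\to B$. The vote of $h_1,\dots,h_T$ with decoder $g$ is*
$$x\mapsto g\Big(\frac1T\sum_{t=1}^T\delta_{h_t(x)}\Big).$$
*A profile is a pair $(a,p)$, where $a$ is a type and $p=(p_1,\dots,p_r)\in\Delta(Y)^r$. The decoder is correct on this profile if $g(p)\in R_a$.*

A vote sees how often each label was proposed at a point. It does not see which hypotheses proposed it, so it loses the joint behavior of the labels within an example. Let $\Pi(p)$ be the set of distributions on $Y^r$ with marginals $p_1,\dots,p_r$, and let
$$\mathcal K_a(\eta)=\{Q\in\Delta(Y^r):\ \mathbb E_Q\,l_{a,k}\le\eta\text{ for all }k\}.$$
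We assign two costs to a profile:
$$C(a,p)=\min_{P\in\Pi(p)}\max_k\mathbb E_P\,l_{a,k},\qquad I_\eta(a,p)=\inf_{P\in\Pi(p),\ Q\in\mathcal K_a(\eta)}\mathrm{KL}(P\|Q).$$
The first is the smallest average loss compatible with the tallies. The second measures how unlikely the tallies are when the expected losses are at most $\eta$. It is finite, because a perfect answer mixed with a little of $P$ lies in $\mathcal K_a(\eta)$.

**Definition 5 (Threshold and Exponent).** *With $\inf\emptyset=\infty$, put*
$$\eta^*=\sup_g\ \inf_{(a,p):\,g(p)\notin R_a}C(a,p),\qquad \mathcal E(\eta)=\sup_g\ \inf_{(a,p):\,g(p)\notin R_a}I_\eta(a,p).$$

Neither formula mentions samples, rounds or procedures.

### 3.2 The Update Rule

Fix an integer $n>d+1$. Let $\mathcal G_n$ be the set of probability vectors $\beta=(\beta_0,\dots,\beta_d)$ whose entries are positive multiples of $1/n$. Then $|\mathcal G_n|\le n^d$.

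**Procedure 1.** Let $W_1$ be uniform on $[m]\times\mathcal G_n$. At round $t$:

1. Call the base learner with $w_t(i,k)\propto\sum_\beta W_t(i,\beta)\beta_k$, for $k\in[d]$. Let $h_t$ be its answer and $\eta_t$ its weighted loss.
2. Set
$$W_{t+1}(i,\beta)=W_t(i,\beta)\Big(\beta_0+\sum_{k=1}^d\beta_k\,\frac{l_{a_i,k}(h_t(x_i))}{\eta_t}\Big).\tag{1}$$

All weights stay positive. Hence $\eta_t=0$ only if all the losses of $h_t$ vanish, and we then read $0/0$ as $1$.

**Proposition 1.** *Each $W_t$ is a probability distribution. Moreover, Procedure 1 has the form characterized in [2, Theorem 1]: it is the multiplicative weight update for a finite family of losses $\exp\Lambda_{i,\beta}$, where each $\Lambda_{i,\beta}$ is additive.*

*Proof.* The normalizer in Step 1 is $Z_t=\sum_{i,\beta}W_t(i,\beta)(1-\beta_0)$. Summing (1) and using the definition of $\eta_t$ gives
$$\sum W_{t+1}=\sum W_t\beta_0+Z_t=\sum W_t.$$

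For the second claim, regard $\eta_t$ as part of the $t$-th hypothesis, as one does with AdaBoost's coefficient. Let $\Lambda_{i,\beta}(h_t,\eta_t)$ be the logarithm of the factor in (1), and extend it linearly to formal combinations of such pairs. With $F_t=\sum_{s\le t}(h_s,\eta_s)$, we have $W_{t+1}(i,\beta)=W_1(i,\beta)\exp\Lambda_{i,\beta}(F_t)$. □

The tally at each point is a linear function of $F_T/T$, so a vote depends on the run only through this sum.

## 4 Universality of the Procedure

We need three lemmas. The first is the link between votes and arbitrary aggregation rules. It shows that if every decoder fails on some cheap profile, then every aggregation rule fails on a product of large sets.

**Lemma 1.** *Consider either cost, $C$ or $I_\eta$, and let $v$ be the corresponding value, $\eta^*$ or $\mathcal E(\eta)$.*

1. *Some decoder is correct on every profile of cost less than $v$.*
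2. *For every real $v'>v$, there are a finite set $\mathcal J$ of profiles of cost less than $v'$ and an integer $M$ with the following property. For every $T$ and every $G:Y^T\to B$, there are $(a,p)\in\mathcal J$ and sets $A_1,\dots,A_r\subseteq Y^T$ such that $p_j^{\otimes T}(A_j)\ge1/M$ for all $j$, and*
$$(G(z_1),\dots,G(z_r))\notin R_a\quad\text{for all }z\in A_1\times\dots\times A_r.$$

*Proof.* The space $B^{\Delta(Y)}$ of decoders is compact by Tychonoff's theorem. The decoders that are correct on a given profile form a closed set, since $R_a$ is closed. For $u<v$, the decoders that are correct on all profiles of cost less than $u$ therefore form a nonempty closed set. These sets are nested, and any member of their intersection proves Part 1.

No decoder is correct on all profiles of cost less than $v'$. By compactness, a finite set $\mathcal J$ of such profiles already defeats every decoder. Let $V\subseteq\Delta(Y)$ be the finite set of distributions that occur in $\mathcal J$. Give $B^r$ the maximum metric. The function
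$$g\mapsto\max_{(a,p)\in\mathcal J}\operatorname{dist}(g(p),R_a)$$
is continuous and positive on $B^V$, so it exceeds some $\delta>0$ everywhere. Partition $B$ into finitely many nonempty cells of diameter at most $\delta$, and let $M$ be their number.

Now let $G$ be given. For each $q\in V$, choose a cell whose preimage under $G$ has $q^{\otimes T}$-measure at least $1/M$, and let $g(q)$ be a point of that cell. Some $(a,p)\in\mathcal J$ has $\operatorname{dist}(g(p),R_a)>\delta$. The product of the cells chosen for $p_1,\dots,p_r$ then misses $R_a$. Take $A_1,\dots,A_r$ to be their preimages. □

We view $z=(z_1,\dots,z_r)$ as a matrix with one row for each point and one column for each round. Its rows will be dependent, so large sets $A_j$ need not have a likely product. The next lemma, whose argument follows [23], controls this loss.

**Lemma 2.** *Let $Y_0$ be finite, and let $P\in\Delta(Y_0^r)$ have marginals $p_1,\dots,p_r$. Let $A=A_1\times\dots\times A_r$, where $A_j\subseteq Y_0^T$ and $p_j^{\otimes T}(A_j)\ge1/M$. Put $\rho=\lfloor4r\sqrt{(T/2)\ln M}\rfloor$.*

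1. *With probability at least $3/4$, a matrix with independent columns of law $P$ can be moved into $A$ by changing at most $\rho$ columns.*
2. *If $Q$ has full support on $Y_0^r$, then for $T\ge2$,*
$$Q^{\otimes T}(A)\ge\exp\big(-T\,\mathrm{KL}(P\|Q)-O(\sqrt T\ln T)\big),$$
*where the implied constant depends only on $P$, $Q$ and $M$.*

*Proof.* Let $D_j$ be the Hamming distance from row $j$ to $A_j$. It is a function of $T$ independent entries, each of which changes it by at most one. The bounded differences inequality [19] gives
$$1/M\le\Pr[D_j=0]\le\exp\big(-2(\mathbb ED_j)^2/T\big).$$
Thus $\mathbb E\sum_jD_j\le r\sqrt{(T/2)\ln M}$, and Markov's inequality proves Part 1.

Let $s^2$ be the variance of $\ln(P/Q)$ under $P$. By Chebyshev's inequality, with $P^{\otimes T}$-probability at least $3/4$,
$$\ln\frac{P^{\otimes T}(z)}{Q^{\otimes T}(z)}\le T\,\mathrm{KL}(P\|Q)+2s\sqrt T.$$
Let $\Omega$ be the intersection of this event with the event in Part 1. Then $P^{\otimes T}(\Omega)\ge1/2$, so
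$$Q^{\otimes T}(\Omega)\ge\tfrac12\exp\big(-T\,\mathrm{KL}(P\|Q)-2s\sqrt T\big).$$

Map each matrix of $\Omega$ into $A$ by changing at most $\rho$ columns. This multiplies its $Q^{\otimes T}$-probability by at least $(\min Q)^\rho$. Each image has at most $(T|Y_0|^r)^\rho$ preimages. Therefore
$$Q^{\otimes T}(A)\ge\Big(\frac{\min Q}{T|Y_0|^r}\Big)^{\rho}Q^{\otimes T}(\Omega),$$
which proves Part 2. □

The third lemma explains the factors in (1). It is a version of the duality in [12, 16].

**Lemma 3.** *For every type $a$ and every $P\in\Delta(Y^r)$, there is a probability vector $(\beta_0,\dots,\beta_d)$ with*
$$\mathbb E_P\ln\Big(\beta_0+\sum_{k=1}^d\beta_k\frac{l_{a,k}}{\eta}\Big)\ge\inf_{Q\in\mathcal K_a(\eta)}\mathrm{KL}(P\|Q).$$

*Proof.* Restrict the members of $\mathcal K_a(\eta)$ to the finite support of $P$, and take the closure. The result is a compact convex set that contains a strictly positive vector. Let $q^*$ maximize $\sum_yP(y)\ln q(y)$ over it. Then $q^*$ is strictly positive.

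Put $\phi=P/q^*$ on the support of $P$, and $\phi=0$ elsewhere. The infimum in the lemma equals $\mathbb E_P\ln\phi$. Differentiating at $q^*$ in the direction of $Q$ shows that $\mathbb E_Q\phi\le1$ for all $Q\in\mathcal K_a(\eta)$.

The set $\mathcal K_a(\eta)$ is cut out of the convex set $\Delta(Y^r)$ by $d$ linear inequalities, all of which hold strictly at a perfect answer. The Lagrange multiplier theorem [17, §8.3] therefore gives $\lambda_1,\dots,\lambda_d\ge0$ such that
$$\mathbb E_Q\phi\le1+\sum_k\lambda_k(\mathbb E_Q\,l_{a,k}-\eta)\quad\text{for all }Q\in\Delta(Y^r).$$
Set $\beta_k=\eta\lambda_k$ and $\beta_0=1-\sum_{k\ge1}\beta_k$. Taking point masses for $Q$ gives $\phi\le\beta_0+\sum_k\beta_kl_{a,k}/\eta$ everywhere. At a perfect answer, this shows that $\beta_0\ge0$. Taking logarithms and averaging over $P$ completes the proof. □

We can now prove the main theorem.

**Theorem 1.** *Fix a task and $\eta>0$. There is a decoder, depending only on the task and on $\eta$, with the following property. For every sample, every $\eta$-learner and every $T$, the vote of the first $T$ hypotheses of Procedure 1 has error at most*
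$$n^d\Big(1-\frac{d+1}{n}\Big)^{-T}e^{-T\mathcal E(\eta)}.\tag{2}$$
*For $n=(d+1)(T+1)$, this is at most $e\,(d+1)^d(T+1)^d\,e^{-T\mathcal E(\eta)}$. No boosting procedure has a better exponent:*
$$\lim_{T\to\infty}-\frac1T\ln\varepsilon^*(T,\eta)=\mathcal E(\eta).$$

*Proof.* [PROOF OF ACHIEVABILITY]: Take the decoder of Lemma 1(1) for the cost $I_\eta$. If $\mathcal E(\eta)=\infty$, it is always correct, so assume that $\mathcal E(\eta)$ is finite.

Suppose that the vote errs on example $i$. Let $P$ be the empirical distribution of the tuples $h_1(x_i),\dots,h_T(x_i)$. Its marginals $p$ are the tallies at the points of $x_i$, so $I_\eta(a_i,p)\ge\mathcal E(\eta)$. By Lemma 3, some probability vector $\beta$ satisfies
$$\prod_{t=1}^T\Big(\beta_0+\sum_k\beta_k\frac{l_{a_i,k}(h_t(x_i))}{\eta}\Big)\ge e^{T\mathcal E(\eta)}.$$

The positive integers $\lfloor(n-d-1)\beta_k\rfloor+1$, for $0\le k\le d$, sum to at most $n$. Hence some $\beta'\in\mathcal G_n$ satisfies $\beta'\ge(1-\frac{d+1}n)\beta$ coordinatewise. Since $\eta_t\le\eta$ for all $t$,
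$$W_{T+1}(i,\beta')\ge\frac1{mn^d}\Big(1-\frac{d+1}n\Big)^Te^{T\mathcal E(\eta)}.$$
Every error contributes at least this much to $W_{T+1}$, whose total mass is one. This proves (2).

[PROOF OF OPTIMALITY]: Assume that $\mathcal E(\eta)$ is finite, and fix $v'>\mathcal E(\eta)$. Take $\mathcal J$ and $M$ from Lemma 1(2). For each $c=(a,p)\in\mathcal J$, choose $P_c\in\Pi(p)$ and $Q_c\in\mathcal K_a(\eta)$ with $\mathrm{KL}(P_c\|Q_c)<v'$. Let $Y_0$ be a finite set containing all labels used by these distributions and by one perfect answer of each type in $\mathcal J$.

A perfect answer mixed with a little of the uniform distribution on $Y_0^r$ has full support and expected losses below $\eta$. Mixing this distribution into $Q_c$ with weight $s$ increases $\mathrm{KL}(P_c\|Q_c)$ by at most $-\ln(1-s)$. Taking $s$ small, we may therefore also assume that every $Q_c$ has full support, and that its expected losses are at most $(1-\kappa)\eta$ for a common $\kappa>0$.

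*The sample.* For each $c=(a,p)\in\mathcal J$, take a block of $N$ examples of type $a$. Let all points in all examples be distinct. The sample is realizable because the targets are nonempty.

*The base learner.* Let $\mu$ be the law of a hypothesis that labels the examples independently, using $Q_c$ in block $c$. For any weights $w$, the weighted loss is nonnegative and has mean at most $(1-\kappa)\eta$. By Markov's inequality, it is at most $\eta$ with probability at least $\kappa$. On input $w$, the base learner draws from $\mu$ conditioned on this event. It is an $\eta$-learner.

*Removing adaptivity.* Whatever the procedure does, the conditional probability of receiving $h$ in a given round is at most $\mu(h)/\kappa$. Hence the law of $(h_1,\dots,h_T)$ is at most $\kappa^{-T}\mu^{\otimes T}$.

Call a run *typical* if, for every $c$ and every matrix $z\in(Y_0^r)^T$, at least $NQ_c^{\otimes T}(z)/2$ examples of block $c$ receive the matrix $z$. Fix $T$. Under $\mu^{\otimes T}$, the probability of an atypical run tends to zero as $N\to\infty$, by the law of large numbers. Choose $N$ so that it is at most $\kappa^T/2$. Then, against every procedure, the run is typical with probability at least $1/2$.

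*The aggregation rule.* Consider a typical run and any $G$, which may depend on the run. Lemma 1(2) gives a profile $c$ and a product set $A$ on which $G$ is wrong. We may intersect its factors with $Y_0^T$ without changing their measures. By typicality and Lemma 2(2), the error is at least
$$\frac{Q_c^{\otimes T}(A)}{2|\mathcal J|}\ge\exp\big(-Tv'-O(\sqrt T\ln T)\big),$$
with a constant that does not depend on $G$ or $T$. Thus $\limsup_T-\frac1T\ln\varepsilon^*(T,\eta)\le v'$. Letting $v'$ decrease to $\mathcal E(\eta)$ completes the proof. □

An exponent of zero would still allow the error to vanish slowly. The next theorem excludes this above the threshold.

**Theorem 2.** *Fix a task and $\eta>0$.*

1. *If $\eta<\eta^*$ and all losses are at most $L$, then $\mathcal E(\eta)\ge2(\eta^*-\eta)^2/L^2$.*
2. *If $\eta>\eta^*$, there are a realizable sample and an $\eta$-learner on which every boosting procedure errs on some example, however many rounds it uses. In particular, $\inf_T\varepsilon^*(T,\eta)>0$.*

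*Proof.* Take the decoder of Lemma 1(1) for the cost $C$, and suppose that it is wrong on $(a,p)$. Every $P\in\Pi(p)$ has $\mathbb E_P\,l_{a,k}\ge\eta^*$ for some $k$. Its total variation distance from each $Q\in\mathcal K_a(\eta)$ is therefore at least $(\eta^*-\eta)/L$. Pinsker's inequality proves Part 1.

For Part 2, apply Lemma 1(2) to the cost $C$ with $v'=\eta$. There are $s>0$ and couplings $P_c$, for $c\in\mathcal J$, whose expected losses are all at most $\eta-2s$. Let $Y_0$ be the finite set of labels they use, and let $L_0$ bound the relevant losses on tuples from $Y_0$.

Let $N$ be large. For each $(a,p)\in\mathcal J$, consider every matrix in $(Y_0^r)^N$ on which each $l_{a,k}$ has column average at most $\eta$. For each such matrix, create an example of type $a$ on new, distinct points. The sample is realizable. For $t\in[N]$, let $h^{(t)}$ label each example by column $t$ of its matrix. Under any weights, the weighted losses of $h^{(1)},\dots,h^{(N)}$ average to at most $\eta$. Returning the best of them is therefore an $\eta$-learner.

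The output of any procedure has the form $G(h^{(1)}(x),\dots,h^{(N)}(x))$. Let $c$ and $A$ be given by Lemma 1(2) for this $G$, and draw a matrix from $P_c^{\otimes N}$. For large $N$, its column averages are at most $\eta-s$ with probability at least $1/2$. By Lemma 2(1), some matrix with this property can be moved into $A$ by changing $\rho=O(\sqrt N)$ columns. This raises each average by at most $L_0\rho/N$, which is at most $s$ for large $N$. The new matrix is thus one of our examples, and $G$ errs on it. Neither requirement on $N$ depends on $G$. □

For bounded losses, a *weak learner* should therefore be defined as an $\eta$-learner with $\eta<\eta^*$.

*Remark 1.* The multi-objective learners of [4] receive weights on examples only, and must meet all $d$ bounds at once. Theorem 2 also gives their threshold, if the losses are at most $L$ and the learner may return a mixture of hypotheses.

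For a finite set $U\subseteq\Delta([d])$, form a task with the same targets and base labels $Y^U$. Give it one loss for each $u\in U$, namely $\sum_ku_kl_{a,k}$ evaluated on the $u$-components. Let $\eta_U^*$ be its threshold. The multi-objective threshold is $\sup_U\eta_U^*$.

Indeed, below this value, $|U|$ calls simulate one call for a boostable task. Above it, choose $\eta'$ strictly between the supremum and $\eta$, and let $U$ be an $(\eta-\eta')/L$-net in the $\ell_1$ norm. Theorem 2(2) at level $\eta'$ gives finitely many hypotheses that cannot be aggregated correctly. For all example weights and all $u\in\Delta([d])$, one of their components has $u$-weighted loss at most $\eta$. By the minimax theorem, a mixture of the components meets all $d$ bounds.

## 5 Implications for Particular Tasks

### 5.1 Regression

Let $0<\sigma\le\theta$, and let $Y=B$ be a closed Euclidean ball about the origin, of any finite dimension and of radius greater than $\theta$. A type is a true value $a\in B$. Its loss is $\|y-a\|^2$, and its target is $\{b\in B:\|b-a\|\le\theta\}$.

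**Proposition 2.** *For this task, $\mathcal E(\sigma^2)=\ln(\theta/\sigma)$. Moreover, run Procedure 1 against a $\sigma^2$-learner with the single vector $\beta=(\frac12,\frac12)$ in place of $\mathcal G_n$. There is a decoder, independent of $\theta$ and $T$, whose vote $f$ satisfies*
$$\frac1m\sum_{i=1}^m\|f(x_i)-a_i\|^T\le\sigma^T.\tag{3}$$

*Proof.* For $p\in\Delta(Y)$, define
$$\psi_p(a)=\exp\mathbb E_{y\sim p}\ln\frac{\sigma^2+\|y-a\|^2}{2\sigma}.$$
Let $b=g(p)$ minimize $\max_{a\in B}\|b-a\|/\psi_p(a)$ over the whole space, and let $\tau>0$ be the minimum. Projection onto $B$ increases none of these distances, so we may take $b\in B$. We claim that $\tau\le1$.

Consider the unit vectors from $b$ toward the maximizing points $a$. Their convex hull contains zero, since otherwise a small move of $b$ would lower the maximum. Thus there are maximizers $a_j=b+\theta_ju_j$ and a probability vector $\nu$ with
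$$\|u_j\|=1,\qquad\theta_j=\tau\psi_p(a_j),\qquad\sum_j\nu_ju_j=0.$$
Fix $y$, and put $z=y-b$ and $R=\sqrt{\sigma^2+\|z\|^2}$. Then
$$\sigma^2+\|y-a_j\|^2=R^2+\theta_j^2-2\theta_j\langle z,u_j\rangle\ge2\theta_j\big(R-\langle z,u_j\rangle\big).$$
The numbers $\langle z,u_j\rangle$ lie in $[-\|z\|,\|z\|]$ and have $\nu$-mean zero. A concave function lies above its chords, so
$$\sum_j\nu_j\ln\big(R-\langle z,u_j\rangle\big)\ge\tfrac12\ln\big(R^2-\|z\|^2\big)=\ln\sigma.$$
Combining the last two displays and averaging over $y\sim p$ gives $\sum_j\nu_j\ln\psi_p(a_j)\ge\sum_j\nu_j\ln\theta_j$. Hence $\tau\le1$.

Let $p_i$ be the tally at $x_i$. By (1) and the claim,
$$m\,W_{T+1}(i,\beta)\ge\big(\psi_{p_i}(a_i)/\sigma\big)^T\ge\big(\|f(x_i)-a_i\|/\sigma\big)^T.$$
Summing over $i$ proves (3). The error is then at most $(\sigma/\theta)^T$, so Theorem 1 gives $\mathcal E(\sigma^2)\ge\ln(\theta/\sigma)$.

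For the reverse inequality, work on a line through the origin. Take $\theta'$ slightly larger than $\theta$, put $u=\sqrt{\theta'^2-\sigma^2}$, and let $p$ be uniform on $\{-u,u\}$. The targets of the types $\pm\theta'$ are disjoint, so every decoder is wrong on $p$ for one of them. By symmetry, consider $+\theta'$. The distribution $Q(\pm u)=(1\pm u/\theta')/2$ has expected loss $\sigma^2$, and $\mathrm{KL}(p\|Q)=\ln(\theta'/\sigma)$. Let $\theta'$ decrease to $\theta$. □

### 5.2 Ranking and Clustering

Suppose that $d=1$ and the losses take values in $\{0,1\}$. Then $I_\eta=\mathrm{kl}(C\|\eta)$ when $C>\eta$, and $I_\eta=0$ otherwise. The lower bound is the data processing inequality. For the upper bound, rescale an optimal coupling to have mass $\eta$ on loss one and $1-\eta$ on loss zero, using a perfect answer if the latter part is empty. Consequently,
$$\mathcal E(\eta)=\mathrm{kl}(\eta^*\|\eta)\qquad\text{for }0<\eta<\eta^*<\infty.\tag{4}$$
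Binary classification has $\eta^*=1/2$, and (4) gives AdaBoost's factor $e^{-\mathcal E(\eta)}=2\sqrt{\eta(1-\eta)}$.

**Proposition 3.** *Let $Y=[q]$ and $B=[q']$, where $q'\ge q\ge2$.*

1. *Ranking, with loss $\mathbb 1[y\ge y']$ and target $\{b<b'\}$, has threshold $1/q$. Below it, the exponent is $\mathrm{kl}(1/q\|\eta)$.*
2. *Clustering, with loss $\mathbb 1[y=y']$ and target $\{b\ne b'\}$, has threshold zero.*

*Proof.* Let $p$ be uniform on $[q]$. In both tasks, every decoder is wrong on $(p,p)$. Couple $y$ with its cyclic successor. The expected loss is $1/q$ for ranking and zero for clustering. This proves Part 2, and $\eta^*\le1/q$ in Part 1.

For any $p$ and $j\in[q+1]$, put $s_p(j)=p(\{y\ge j\})+(j-1)/q$. Then $s_p(1)=s_p(q+1)=1$. Let $g(p)$ be the largest $j\le q$ with $s_p(j)\ge1$. Suppose that $p$ and $p'$ have a coupling with ranking loss below $1/q$, and let $j=g(p)$. Then
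$$p'(\{y\ge j+1\})>p(\{y\ge j\})-1/q,$$
so $s_{p'}(j+1)>1$. This forces $j+1\le q$ and $g(p')>g(p)$. Hence $\eta^*\ge1/q$, and (4) gives the exponent. □

*Remark 2.* Compactness of $B$ cannot be dropped. In the clustering task with $B=\mathbb N$, Definition 5 still gives $\eta^*=0$ and $\mathcal E(\eta)=0$. Yet a procedure can put uniform weights on the pairs that have not been separated, and output a different integer for each vector of base labels. Its error is at most $\eta^T$.

### 5.3 Undecidability

We finish with tasks built from partial labels and must-link pairs. Let $Y=\{0,1,2\}$. For each $Z\subset Y$ of size one or two, there is a type of arity one with loss $\mathbb 1[y\notin Z]$. There is also a type of arity two with loss $\mathbb 1[y\ne y']$. These seven losses are fixed, and only the outputs and targets vary.

**Theorem 3.** *No algorithm decides, given a finite set $B$ and the seven targets, whether there is an $\eta>0$ with $\varepsilon^*(T,\eta)\to0$. Moreover, no computable positive function of the task is a lower bound for all the nonzero thresholds.*

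*Proof.* By Theorems 1 and 2, the question is whether $\eta^*>0$. We use a consequence of the unsolvability of the word problem: it is undecidable whether a given closed edge path in a finite simplicial complex $K$ is contractible [25].

Gluing one end of a triangulated cylinder along the path, and using the other end instead, makes the path a simple cycle. After a barycentric subdivision, the cycle is an induced subgraph, and every set of pairwise adjacent vertices of $K$ spans a simplex. Choose distinct vertices $b_0,b_1,b_2$ on the cycle. Let $K_{\{i\}}$ be the vertex $b_i$, and let $K_{\{i,j\}}$ be the arc from $b_i$ to $b_j$ that avoids the third vertex.

Let $B$ be the vertex set of $K$. The target of type $Z$ is the vertex set of $K_Z$. The target of the pair type consists of all equal or adjacent pairs. The cost $C$ is $1-p(Z)$ for type $Z$, and it is the total variation distance for the pair type. We show that $\eta^*>0$ if and only if the cycle is contractible.

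[PROOF OF NECESSITY]: Suppose that $\eta^*>0$, and take the decoder $g$ of Lemma 1(1). Triangulate the triangle $\Delta(Y)$ by the regular grid of distributions with denominator $N>1/\eta^*$. Neighboring grid points are at distance $1/N$, so their images are equal or adjacent. Thus $g$ defines a simplicial map from the triangle to $K$.

This map sends corner $i$ to $b_i$. It sends the side from $i$ to $j$ to a walk within the induced arc $K_{\{i,j\}}$, and that walk is homotopic to the arc with its endpoints fixed. The cycle is therefore homotopic to the boundary of a mapped disk, so it is contractible.

[PROOF OF SUFFICIENCY]: If the cycle is contractible, there is a continuous map $\Phi:\Delta(Y)\to K$ that sends each face $\Delta(Z)$ into $K_Z$. Let $\pi(p)$ be the distribution proportional to $\max(p(y)-1/4,0)$. This is well defined and continuous, since some $p(y)$ is at least $1/3$. Let $g(p)$ be a vertex with the largest barycentric coordinate in $\Phi(\pi(p))$. That coordinate is at least $1/|B|$.

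If $1-p(Z)<1/4$, then $\pi(p)\in\Delta(Z)$, so $g(p)$ is a vertex of $K_Z$. By uniform continuity, there is $\delta\in(0,1/4]$ such that, whenever $p$ and $p'$ are at distance less than $\delta$, the coordinates of $\Phi(\pi(p))$ and $\Phi(\pi(p'))$ differ by less than $1/|B|$. Both $g(p)$ and $g(p')$ then have positive coordinates in $\Phi(\pi(p'))$, so they are equal or adjacent. Thus $g$ is correct on every profile of cost less than $\delta$, and $\eta^*\ge\delta$.

Finally, a computable lower bound on the nonzero thresholds would give a computable choice of $N$ in the proof of necessity. A search through all maps from that grid to $B$ would then decide contractibility. □

In each of these tasks, a base hypothesis with zero loss gives a perfect output through the renaming $i\mapsto b_i$. What cannot be decided is whether any positive base error can be tolerated.

## 6 Concluding Remarks

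The axioms of [2] lead to additive aggregation and multiplicative weights. We have shown that this form loses nothing in the worst-case exponent and, for bounded losses, nothing in the threshold. One update rule serves all tasks, and the targets enter only through the decoder that reads the final tally.

These results have limits. They concern training error, in the worst case over samples of any size and base hypotheses of any complexity. For restricted base classes, other aggregation rules can need fewer rounds [3]. We determine the exponent but not the subexponential factors, and we leave open whether the error can vanish at $\eta=\eta^*$. The general decoder is obtained by compactness, although it is explicit in the regression and ranking tasks above. Since Theorem 3 rules out a general test for boostability, a natural next step is to find broad families of tasks whose optimal decoders can be computed efficiently.
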